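# Debiasing Experiments in Two-Sided Platforms: Two Visits Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how a booking platform can remove nearly all interference bias from an ordinary A/B test by changing only its metric. We work in the market model of Johari, Li, Liskovich and Weintraub, with arbitrary unobserved heterogeneity on both sides, and let some customers visit twice. The platform keeps one bit per listing, which returning customers carry from listing to listing, and counts a booking only if the bit is 1. This metric measures exactly each customer's marginal contribution to total bookings. For a treatment of size $\delta$, an equally split experiment then has bias $O(\delta^3)$, uniformly in market balance. With $N$ listings and a window of length $T$, the remaining error is $O((NT)^{-1/2}+N^{-1})$, and the usual confidence interval is valid for effects far above the detection threshold. The second visit is necessary and the cubic order is optimal. With $k$ linked visits per customer, the minimax steady-state bias over all two-sided randomized designs and all estimators is of order $\delta^m$, where $m$ is the smallest odd integer with $m\ge k$.

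## 1. Introduction

We study how to estimate the global treatment effect (GTE) of an intervention on a booking platform: the change in the long-run booking rate if the intervention is launched to everyone. A standard A/B test misses this quantity because its two arms compete.

Johari et al. (2022), henceforth JLLW, showed that the size of the error depends on market balance. Customer-side randomization (CR) is unbiased when demand is very scarce, and listing-side randomization (LR) when supply is very scarce. For the markets in between, they proposed two-sided randomization (TSR) with heuristic corrections. They left open which TSR estimator is best, how to debias existing one-sided experiments, and how to build valid confidence intervals.

We address these questions using information their model leaves out: some customers come back, and the platform recognizes them.

To see why this helps, consider one extra booking. If nobody else would have taken the listing, the booking is a net gain. Otherwise it displaces a guest. That guest may leave, in which case nothing is gained, or she may book her second choice, in which case the same question arises at the new listing. The booking is therefore incremental exactly when this chain of displacements ends at an idle listing.

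The log shows neither displaced guests nor second choices, but under logit choice it contains a stand-in for each. A listing's other guests are distributed like the guest it would displace. A guest's choice on another visit is distributed like her second choice. So the chain can be sampled from the log without knowing anyone's type.

Our contributions are as follows.

**Marginal values from the log.** Section 3 adds return visits to the model and gives a rule that samples the chain using one bit per listing. Section 4 shows that the bits measure the marginal value of every customer and every listing (Theorem 1). This part requires no experiment.

**Third-order bias at every market balance.** Section 5 uses the bits to correct the CR and LR estimators. Section 6 shows that both then have bias $O(\delta^3)$, with a constant that does not depend on market balance or on the number of types (Theorem 2). Any positive share of return visits is enough.

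**The role of the number of visits.** Section 6 also determines the best possible order of bias for every number of linked visits (Theorem 3). With one visit it is $\delta$, so no TSR design or estimator removes first-order bias in all markets. With two or three visits it is $\delta^3$, with four or five it is $\delta^5$, and so on. Ordinary CR attains each order.

**Inference in the finite market.** Section 7 proves the error bound for the stochastic market and justifies the two-sample confidence interval (Theorem 4).

Section 8 discusses limitations. Proofs are in the appendix.

## 2. Related work

**Bias of marketplace designs.** Following JLLW, Li et al. (2022) and Johari and Murthy (2026) compare the two one-sided designs. Bajari et al. (2023) study general multiple randomization designs. Chawla and Syrgkanis (2026) propose a TSR estimator that improves on the naive one but retains first-order bias. Johari et al. (2024) show that naive tests control false positives for sign-consistent treatments, whereas our interval is for the size of the GTE. Cluster designs (Holtz et al. 2020) and budget-split designs (Liu et al. 2021) reduce bias by changing the experiment, which we leave unchanged.

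**Shadow prices and adjusted outcomes.** The idea of comparing marginal values instead of raw outcomes is not ours. The closest work is Bright et al. (2022), who use the dual variables of a matching program that the platform solves over observed types. Munro et al. (2025) estimate equilibrium adjustments from added price perturbations, and Arkhangelsky and Rutgers (2025) derive an adjusted outcome for centralized markets. Our market has no such program, prices or observed types.

The differences-in-Q's estimator of Farias et al. (2022) has second-order bias in general Markov chains. It aggregates the outcomes of all later customers, while our rule follows one displacement chain. Wu et al. (2026) estimate the incremental value of supply by causal machine learning.

**Repeated choices.** Customers with a persistent type and fresh logit noise form the panel mixed logit model (Revelt and Train 1998). The link between substitution, second choices and products of choice probabilities is well known (Berry et al. 2004, Conlon and Mortimer 2021). To our knowledge, it has not been used to sample the full equilibrium displacement chain or to characterize the attainable bias.

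**Methods.** Solving a linear system by a random walk goes back to von Neumann and Ulam (Forsythe and Leibler 1950). The symmetric form of the steady state that we use for LR is the matching system of Dagsvik (2000) and Menzel (2015). Our lower bound uses moment matching (Wu and Yang 2020), and our finite-market analysis is in the spirit of Gast (2017).

## 3. A Markov chain model with return visits

All parameters below are positive, and the type sets $\Theta$ and $\Gamma$ are finite. The platform observes no types.

**Listings.** There are $N$ listings, of which $N\rho_\theta$ have type $\theta\in\Theta$. A booking occupies a listing of type $\theta$ for an exponential time with rate $\tau_\theta$.

**Customer choice.** On a visit, a customer of type $\gamma\in\Gamma$ considers each available listing of type $\theta$ independently with probability $\alpha_{\gamma\theta}$. She then makes a multinomial logit choice, with weight $v_{\gamma\theta}$ on each such listing and weight $N\epsilon_\gamma$ on not booking. Write $K_{\gamma\theta}=\alpha_{\gamma\theta}v_{\gamma\theta}/\epsilon_\gamma$. So far this is the model of JLLW.

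**Return visits.** Fix $\phi\in(0,1/2]$. New customers of type $\gamma$ arrive as a Poisson process of rate $N(1-\phi)\lambda_\gamma$. Each independently returns once, with probability $\phi/(1-\phi)$, after an exponential time with rate $\kappa_\gamma$. She keeps her type and chooses afresh. In steady state, type $\gamma$ visits occur at rate $N\lambda_\gamma$, and a share $\phi$ of them are return visits. Let $\lambda=\sum_\gamma\lambda_\gamma$.

**Bits.** The platform attaches a bit to each listing, with arbitrary initial values, and applies three rules.

1. While a listing is available, its bit is set to 1 at the ticks of a Poisson clock. The clock's rate is $\phi$ divided by the listing's mean stay length.
2. A new customer receives a *score*. It is the bit of the listing she books, or 0 if she does not book.
3. When a returning customer books a listing, her score replaces its bit.

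We treat $\lambda$, $\phi$ and each listing's mean stay length as known. The bits are invisible to participants and do not depend on treatment labels, so they can be computed afterwards from a stored log.

## 4. A mean field model of inventory and bits

Divide all counts by $N$. Let $s_\theta$ be the mass of available listings. Let $y_\theta$ and $z_\theta$ be the masses of available and of occupied listings whose bit is 1. Let $u_\gamma$ be the mass of customers waiting to return, and $x_\gamma$ the mass of these with score 1. Define

$$
b_{\gamma\theta}(s)=\frac{K_{\gamma\theta}}{1+\sum_{\theta'}K_{\gamma\theta'}s_{\theta'}},\qquad p_{\gamma\theta}(s)=b_{\gamma\theta}(s)s_\theta,
$$

and $\beta_\theta=\sum_\gamma((1-\phi)\lambda_\gamma+\kappa_\gamma u_\gamma)b_{\gamma\theta}(s)$. The mean field dynamics are

$$
\begin{aligned}
\dot u_\gamma&=\phi\lambda_\gamma-\kappa_\gamma u_\gamma,\\
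\dot s_\theta&=\tau_\theta(\rho_\theta-s_\theta)-\beta_\theta s_\theta,\\
\dot x_\gamma&=\phi\lambda_\gamma\textstyle\sum_\theta b_{\gamma\theta}(s)y_\theta-\kappa_\gamma x_\gamma,\\
\dot y_\theta&=\tau_\theta z_\theta+\phi\tau_\theta(s_\theta-y_\theta)-\beta_\theta y_\theta,\\
\dot z_\theta&=\textstyle\sum_\gamma b_{\gamma\theta}(s)\big((1-\phi)\lambda_\gamma y_\theta+\kappa_\gamma x_\gamma s_\theta\big)-\tau_\theta z_\theta .
\end{aligned}\tag{1}
$$

At a stationary point, the first two lines reduce to

$$
\tau_\theta(\rho_\theta-s_\theta)=\sum_\gamma\lambda_\gamma p_{\gamma\theta}(s),\qquad\theta\in\Theta.\tag{2}
$$

By Theorem 1 of JLLW, (2) has exactly one solution with $0\le s\le\rho$, and it satisfies $0<s^*<\rho$. Write $p_{\gamma\theta}=p_{\gamma\theta}(s^*)$. The occupancy of type $\theta$ is $q_\theta=1-s^*_\theta/\rho_\theta$, and the booking rate is $Q=\sum_\theta\tau_\theta\rho_\theta q_\theta$.

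Our first result identifies what the bits measure.

**Theorem 1.** *System (1) has a unique stationary point. Let $\psi_\theta=y_\theta^*/s_\theta^*$, and let $\chi_\gamma=\sum_\theta p_{\gamma\theta}\psi_\theta$ be the mean score of type $\gamma$. Then*

$$
\psi_\theta=1-q_\theta+\sum_\gamma\frac{\lambda_\gamma p_{\gamma\theta}}{\tau_\theta\rho_\theta}\chi_\gamma,\tag{3}
$$

*and*

$$
\frac{\partial Q}{\partial\lambda_\gamma}=\chi_\gamma,\qquad 
\rho_\theta\frac{\partial Q}{\partial\rho_\theta}=\sum_\gamma\lambda_\gamma p_{\gamma\theta}(1-\chi_\gamma).\tag{4}
$$

Equation (3) is the displacement chain of Section 1. By (4), a customer's marginal contribution is her mean score. A listing's marginal contribution is its rate of bookings by returning guests with score 0, divided by $\phi$.

## 5. Experiments: Designs and estimators

**Treatment.** The intervention changes $\alpha$ and $v$, and hence changes $K$ from $K^0$ to $K^1$. Its size is

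$$
\delta=\max_{\gamma,\theta}\big|\log(K^1_{\gamma\theta}/K^0_{\gamma\theta})\big|.
$$

The effects may differ in sign across pairs. The GTE is the value of $Q$ under $K^1$ minus its value under $K^0$.

**Designs.** Under CR, each customer is treated with probability $a$ and keeps her arm when she returns. Under LR, each listing is treated with probability $a$. Adding the arm $w\in\{0,1\}$ to the type makes either experiment a market of the kind above. Let $Q^{\mathsf{CR}}(a)$ and $Q^{\mathsf{LR}}(a)$ be the resulting booking rates.

**Estimator for CR.** Let $\bar Y_w$ be the mean score of new customers in arm $w$, and set

$$
\widehat{\mathrm{GTE}}^{\mathsf{CR}}=\lambda(\bar Y_1-\bar Y_0).
$$

**Estimator for LR.** Let $R_w$ be the rate, divided by $N$, at which returning customers with score 0 book listings in arm $w$, and set

$$
\widehat{\mathrm{GTE}}^{\mathsf{LR}}=\frac1\phi\Big(\frac{R_1}{a}-\frac{R_0}{1-a}\Big).
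$$

By (4) and the chain rule, the mean field values of these estimators are exactly

$$
\frac{d}{da}Q^{\mathsf{CR}}(a)\quad\text{and}\quad\frac{d}{da}Q^{\mathsf{LR}}(a).\tag{5}
$$

In particular, if $a$ is drawn uniformly from $(0,1)$, the mean field value of each estimator has expectation equal to the GTE, for a treatment of any size. From now on we consider the usual fixed split $a=1/2$.

## 6. Analysis of bias

### 6.1. Theory: Third-order bias at every market balance

In the steady state of the experiment, let $\bar p$ be the largest booking probability of a customer type, and $\bar q$ the largest occupancy of a listing type. Put $g=1-\bar p\bar q$. Since $\sum_\theta s_\theta\le1$, we have $g\ge 1/(1+\max K^w_{\gamma\theta})$, whatever the arrival and stay rates.

**Theorem 2.** *Consider CR or LR with $a=1/2$, and let $Q$ be the booking rate in the experiment. If $\delta\le g^2/32$, the mean field value of the corrected estimator satisfies*

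$$
\big|\widehat{\mathrm{GTE}}-\mathrm{GTE}\big|\le 3Q\,(16\delta/g^2)^3 .
$$

The correction disappears in the two limits studied by JLLW. When demand is scarce, $\psi_\theta\ge1-q_\theta\to1$, so every booking counts under CR. When supply is scarce, $\chi_\gamma\le\bar p\to0$, so every booking by a returning guest counts under LR.

### 6.2. An example: One customer type and one listing type

The constants in Theorem 2 are conservative. Take the homogeneous market simulated by JLLW, with $\lambda=\tau=1$, $K^0=0.315$ and $K^1=1.25K^0$. Solving (2) and (3) gives the following values.

| Quantity | Value | Relative bias |
|---|---|---|
| GTE | 0.03109 | |
| Naive CR estimator | 0.03781 | 22% |
| Corrected CR estimator | 0.03109 | below 0.01% |

The share of bookings that count is $\psi=0.822$.

### 6.3. Theory: The optimal bias with $k$ visits

We now ask whether another design could do better, or could do without the second visit.

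A *design* gives each customer a random label $i$ and each listing a random label $j$, from finite sets and independently of types. It applies $K^{W_{ij}}$ to the pair, for a fixed binary matrix $W$. This class contains CR, LR, TSR and multiple randomization designs.

The *outcome* of a visit is either $\varnothing$ (no booking) or the type and label of the booked listing. The *$k$-visit data* of a design consist of $\lambda,\rho,\tau$, the steady-state availability of each listing type and label, and the laws

$$
P_i(o_1,\dots,o_k)=\sum_\gamma\frac{\lambda_\gamma}{\lambda}\prod_{h=1}^k p_{\gamma i}(o_h).
$$

Here $p_{\gamma i}$ is the steady-state outcome distribution of a type $\gamma$ customer with label $i$. An *estimator* is any function of these data. We reveal listing types only to strengthen the lower bound. The steady-state estimators of JLLW use one-visit data, and by (3), ours use two-visit data.

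Fix $\lambda,\tau>0$. Let $\mathcal M_\delta$ be the set of markets with total visit rate $\lambda$, common stay rate $\tau$, all $K^w_{\gamma\theta}\le3$, and treatment size at most $\delta$.

**Theorem 3.** *Let $k\ge1$, and let $m$ be the smallest odd integer with $m\ge k$.*

*(a) Under CR with $a=1/2$, there is an estimator using $k$-visit data whose bias is at most $6Q(16\delta/g^2)^m$ in every market with $\delta\le g^2/32$.*

*(b) There is $c=c(k,\lambda,\tau)>0$ with the following property. For every $\delta\in(0,1]$ and every design, two markets in $\mathcal M_\delta$ have identical $k$-visit data and GTEs that differ by at least $c\delta^m$.*

*Consequently, the minimax bias over $\mathcal M_\delta$ is of order $\delta^m$ as $\delta\to0$.*

The estimator in (a) needs no listing types. Fix $t\in\{-1,1\}$ and give each listing a number $d_\ell$, initially 0. Set $d_\varnothing=0$, and iterate

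$$
d_\ell\leftarrow\frac{B_\ell}{1+B_\ell},\qquad 
B_\ell=q_\ell\cdot\operatorname{avg}\Big[(1+t\sigma)\big(1+d_{o_2}+d_{o_2}d_{o_3}+\dots+d_{o_2}\cdots d_{o_k}\big)-1\Big].\tag{6}
$$

The average runs over the guests of listing $\ell$. For each guest, $\sigma=2w-1$ is her arm and $o_2,\dots,o_k$ are her choices on other visits. In the mean field, the limit $d$ depends only on the listing's type. Set $Q_k(t)=Q+\sum_\theta\tau_\theta s^*_\theta d_\theta$. The estimator is $Q_k(1)-Q_k(-1)$.

## 7. Variance and inference in the finite market

We return to the Markov chain of Section 3 and run CR with $a=1/2$. Start from any listing configuration, with no customers waiting to return. Discard a burn-in period of length $T_0$, and compute $\widehat{\mathrm{GTE}}^{\mathsf{CR}}$ from the new customers in the next $T\ge1$ time units.

Let $n_w$ be the number of these customers in arm $w$, with $\bar Y_w=0$ if $n_w=0$. The usual standard error is

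$$
\widehat{\mathrm{SE}}=\lambda\Big(\sum_{w=0,1}\bar Y_w(1-\bar Y_w)/n_w\Big)^{1/2}.
$$

**Theorem 4.** *Fix $\Gamma$, $\Theta$ and a compact set of positive parameter values. There are constants $C,C_0$ such that the following hold on this set whenever $T_0\ge C_0\log N$.*

*(a)* $\displaystyle \mathbb E\big|\widehat{\mathrm{GTE}}^{\mathsf{CR}}-\mathrm{GTE}\big|\le C\Big(\delta^3+\frac1{\sqrt{NT}}+\frac1N\Big).$

*(b) Along any sequence with $N\to\infty$, $T/N\to0$ and $\delta^3\sqrt{NT}\to0$,*

$$
\big(\widehat{\mathrm{GTE}}^{\mathsf{CR}}-\mathrm{GTE}\big)/\widehat{\mathrm{SE}}\Rightarrow\mathcal N(0,1).
$$

*Both statements also hold with the long-run GTE of the finite market in place of the mean field GTE.*

An estimator with bias of order $\delta$ has a valid interval only when $\delta\ll(NT)^{-1/2}$, that is, when the effect is too small to detect. The corrected interval is valid throughout $\delta\ll(NT)^{-1/6}$, and its width is still of order $(NT)^{-1/2}$.

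## 8. Conclusion

In this model, first-order interference bias comes from not knowing how customers substitute. Randomizing both sides does not supply that knowledge, while linking two visits does. A platform can therefore correct its existing one-sided experiments, including past ones, from its log.

The main assumption is that a customer keeps her type between visits, chooses by logit given that type, and returns with a probability unrelated to her type or first outcome. If tastes drift or returning customers are unrepresentative, first-order bias can reappear. It would be useful to know whether true second choices, such as those made after a declined request, can replace the logit assumption.

Our results have two further limits. First, the lower bound concerns the steady-state data of Section 6.3. It does not cover comparisons across periods, designs that change which listings are shown, or estimators that exploit finite-market fluctuations. Second, we prove finite-market guarantees only for the two-visit CR estimator. The results for LR and for $k>2$ are mean field statements.

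## References

Arkhangelsky D, Rutgers W (2025) Evaluating local policies in centralized markets. arXiv:2510.20032.

Bajari P, Burdick B, Imbens GW, Masoero L, McQueen J, Richardson TS, Rosen IM (2023) Experimental design in marketplaces. *Statistical Science* 38(3).

Berry S, Levinsohn J, Pakes A (2004) Differentiated products demand systems from a combination of micro and macro data: The new car market. *Journal of Political Economy* 112(1).

Bright I, Delarue A, Lobel I (2022) Reducing marketplace interference bias via shadow prices. arXiv:2205.02274.

Chawla S, Syrgkanis V (2026) The double diagonal estimator: Reducing bias in two-sided marketplace experiments. arXiv:2610.41294.

Conlon C, Mortimer JH (2021) Empirical properties of diversion ratios. *RAND Journal of Economics* 52(4).

Dagsvik JK (2000) Aggregation in matching markets. *International Economic Review* 41(1).

Earle CJ, Hamilton RS (1970) A fixed point theorem for holomorphic mappings. *Proceedings of Symposia in Pure Mathematics* 16.

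Farias VF, Li AA, Peng T, Zheng A (2022) Markovian interference in experiments. *NeurIPS*.

Forsythe GE, Leibler RA (1950) Matrix inversion by a Monte Carlo method. *Mathematical Tables and Other Aids to Computation* 4.

Gast N (2017) Expected values estimated via mean-field approximation are 1/N-accurate. *Proceedings of the ACM on Measurement and Analysis of Computing Systems* 1(1).

Holtz D, Lobel R, Liskovich I, Aral S (2020) Reducing interference bias in online marketplace pricing experiments. arXiv:2004.12489.

Johari R, Li H, Liskovich I, Weintraub GY (2022) Experimental design in two-sided platforms: An analysis of bias. *Management Science* 68(10). arXiv:2002.05670.

Johari R, Li H, Murthy A, Weintraub GY (2024) When does interference matter? Decision-making in platform experiments. arXiv:2410.06580.

Johari R, Murthy A (2026) One-sided randomization in two-sided platform experiments: Which side should be randomized? arXiv:2611.16406.

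Li H, Zhao G, Johari R, Weintraub GY (2022) Interference, bias, and variance in two-sided marketplace experimentation: Guidance for platforms. arXiv:2104.12222.

Liptser RS, Shiryaev AN (1989) *Theory of Martingales*. Kluwer.

Liu M, Mao J, Kang K (2021) Trustworthy online marketplace experimentation with budget-split design. arXiv:2012.08724.

Menzel K (2015) Large matching markets as two-sided demand systems. *Econometrica* 83(3).

Munro E, Kuang X, Wager S (2025) Treatment effects in market equilibrium. arXiv:2109.11647.

Revelt D, Train K (1998) Mixed logit with repeated choices. *Review of Economics and Statistics* 80(4).

Wu Y, Schmierer D, Zylberglejd D (2026) Estimating supply incrementality in two-sided marketplaces: A causal machine learning approach. arXiv:2606.30999.

Wu Y, Yang P (2020) Polynomial methods in statistical inference: Theory and practice. *Foundations and Trends in Communications and Information Theory* 17(4).

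## Appendix A. Proofs

### Proof of Theorem 1

*Step 1: The stationary point is unique.* Stationarity forces $\kappa_\gamma u^*_\gamma=\phi\lambda_\gamma$ and $s=s^*$. With these values fixed, the last three lines of (1) are affine in $(x,y,z)$. Their matrix $L$ has nonnegative off-diagonal entries. Consider the positive vector

$$
\mathbf e=\big(u^*,\,s^*,\,(1+\eta)(\rho-s^*)\big),\qquad\eta=\tfrac\phi2\min_\theta s^*_\theta/\rho_\theta .
$$

By (2), the three blocks of $L\mathbf e$ have entries

$$
-\phi\lambda_\gamma\Big(1-\sum_\theta p_{\gamma\theta}\Big),\qquad 
\eta\tau_\theta(\rho_\theta-s^*_\theta)-\phi\tau_\theta s^*_\theta,\qquad
-\eta\tau_\theta(\rho_\theta-s_\theta^*).
$$

All are negative. Hence $\exp(tL)$ contracts the $\mathbf e$-weighted maximum norm at an exponential rate. In particular, $L$ is invertible.

*Step 2: Equation (3) holds.* The $x$ equation gives $\kappa_\gamma x^*_\gamma=\phi\lambda_\gamma\chi_\gamma$. Adding the $y$ and $z$ equations and dividing by $\phi$ gives

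$$
\tau_\theta s^*_\theta(1-\psi_\theta)=\sum_\gamma\lambda_\gamma p_{\gamma\theta}(\psi_\theta-\chi_\gamma).
$$

Together with (2), this is (3). Equivalently, $H\psi=f$, where

$$
f_\theta=\tau_\theta s^*_\theta,\qquad H=\operatorname{diag}(\tau_\theta\rho_\theta)-\sum_\gamma\lambda_\gamma p_\gamma p_\gamma^\top .
$$

The matrix $H$ is symmetric and strictly diagonally dominant. Iterating (3) from zero also shows that $1-q_\theta\le\psi_\theta\le1$.

*Step 3: Equation (4) holds.* Write (2) as $\tau_\theta s_\theta+\sum_\gamma\lambda_\gamma p_{\gamma\theta}(s)=\tau_\theta\rho_\theta$. At $s^*$, the Jacobian of the left side with respect to $\log s$ is $H$. By the implicit function theorem,

$$
H\,d\log s^*=(\tau_\theta\,d\rho_\theta)_\theta-\sum_\gamma p_\gamma\,d\lambda_\gamma .
$$

Since $Q=\sum_\theta\tau_\theta(\rho_\theta-s_\theta^*)$ and $f^\top=\psi^\top H$,

$$
dQ=\sum_\theta\tau_\theta\,d\rho_\theta-f^\top d\log s^*=\sum_\theta\tau_\theta(1-\psi_\theta)\,d\rho_\theta+\sum_\gamma\chi_\gamma\,d\lambda_\gamma .
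$$

Finally, (2) and (3) give $\tau_\theta\rho_\theta(1-\psi_\theta)=\sum_\gamma\lambda_\gamma p_{\gamma\theta}(1-\chi_\gamma)$. ∎

### A lemma for Theorems 2 and 3

Consider CR with $a=1/2$, and let $p_{\gamma w}(\theta)$ be its steady-state choice probabilities. Put

$$
\pi_\theta(\gamma,w)=\frac{\lambda_\gamma p_{\gamma w}(\theta)}{2\tau_\theta\rho_\theta},\qquad U_{\gamma w}=\sum_\theta p_{\gamma w}(\theta)d_\theta,\qquad \Xi_k(U)=\sum_{i=0}^{k-1}U^i,
$$

and $\Xi_\infty(U)=1/(1-U)$. By (2), $\sum_{\gamma,w}\pi_\theta(\gamma,w)=q_\theta$. Visits are independent given type and arm, so iteration (6) is $d\leftarrow\mathcal T_k(d)$, where

$$
\mathcal T_k(d)_\theta=\frac{B_\theta}{1+B_\theta},\qquad B_\theta=\sum_{\gamma,w}\pi_\theta(\gamma,w)\big[(1+t\sigma_w)\Xi_k(U_{\gamma w})-1\big],\qquad\sigma_w=2w-1 .
$$

We now allow $t$ to be complex. The case $\delta=0$ is trivial, so assume $0<\delta\le g^2/32$, and set $t_0=g^2/(16\delta)\ge2$.

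**Lemma 1.** *For $1\le k\le\infty$ and $|t|<t_0$, the iteration from $d=0$ converges. The function $Q_k$ is holomorphic on this disc, and $|Q_k(t)-Q|\le Q$. Moreover:*

*(i) $Q_\infty(t)=Q^{\mathsf{CR}}((1+t)/2)$ for $t\in[-1,1]$;*

*(ii) for finite $k$, $Q_k(t)-Q_\infty(t)=O(t^k)$ as $t\to0$.*

*Proof. Step 1: $\mathcal T_k$ maps a polydisc strictly inside itself.* Let $\eta=g/4$ and $\|d\|_\infty<\eta$. Then $|U_{\gamma w}|\le\bar p\eta$. On the disc $|U|\le\eta$,

$$
|\Xi_k|\le\frac1{1-\eta},\qquad|\Xi_k-1|\le\frac{|U|}{1-\eta},\qquad|\Xi_k'|\le\frac1{(1-\eta)^2}.
$$

We have $|\log(p_{\gamma1}(\theta)/p_{\gamma0}(\theta))|\le2\delta$. Therefore $|p_{\gamma1}(\theta)-p_{\gamma0}(\theta)|\le\delta(p_{\gamma1}(\theta)+p_{\gamma0}(\theta))$, and so $|U_{\gamma1}-U_{\gamma0}|\le2\delta\eta$. Abbreviating $\pi_w=\pi_\theta(\gamma,w)$,

$$
|\pi_1\Xi_k(U_{\gamma1})-\pi_0\Xi_k(U_{\gamma0})|\le\frac{|\pi_1-\pi_0|}{1-\eta}+\frac{\pi_1+\pi_0}{2}\cdot\frac{2\delta\eta}{(1-\eta)^2}\le\frac{\delta(\pi_1+\pi_0)}{(1-\eta)^2}.
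$$

Summing over $\gamma$, and using $|t|\delta\le\eta^2$ and $\eta\le1/4$,

$$
|B_\theta|\le q_\theta\Big(\frac{\bar p\eta}{1-\eta}+\frac{16}9\eta^2\Big).\tag{7}
$$

Since $\bar p\bar q=1-4\eta\le(1-3\eta)(1-\eta)$, this is at most $\eta-\frac{11}9\eta^2$, which is less than $\eta/(1+\eta)$. So $\|\mathcal T_k(d)\|_\infty$ is bounded by a constant smaller than $\eta$.

*Step 2: Convergence and the bound.* A holomorphic map of a bounded domain in $\mathbb C^n$ into a compact subset of that domain has a unique fixed point, and every orbit converges to it (Earle and Hamilton 1970). The iterates from 0 are holomorphic in $t$ and uniformly bounded, so their limit $d^{(k)}(t)$ is holomorphic.

By (7), $|d^{(k)}_\theta|\le\frac43|B_\theta|\le\frac{64}{27}\eta q_\theta\le q_\theta$. Hence $|Q_k(t)-Q|\le\sum_\theta\tau_\theta s^*_\theta q_\theta\le Q$.

*Step 3: Part (i).* At availabilities $s^*_\theta(1-d_\theta)$, the choice probabilities are $p_{\gamma w}(\theta)(1-d_\theta)/(1-U_{\gamma w})$. Substituting these in (2) with $a=(1+t)/2$ gives $(1-d_\theta)(1+B_\theta)=1$, with $k=\infty$. This is the fixed point equation.

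For $t\in[-1,1]$ the fixed point is real with $d_\theta<1$. It therefore gives a positive solution of (2), which must be the unique steady state.

*Step 4: Part (ii).* We have $d^{(k)}(0)=0$, so $d^{(k)}(t)=O(t)$. The maps $\mathcal T_k$ and $\mathcal T_\infty$ differ by $O(\|d\|^k)$. At $(t,d)=(0,0)$, the derivative of $\mathcal T_\infty$ in $d$ has maximum-norm at most $\bar p\bar q<1$. So for some $\zeta<1$ and all small $t$,

$$
\|d^{(k)}-d^{(\infty)}\|_\infty\le\zeta\|d^{(k)}-d^{(\infty)}\|_\infty+O(|t|^k).\qquad∎
$$

### Proof of Theorem 2

*Step 1: The CR design.* Write $Q_\infty(t)=Q+\sum_{j\ge1}c_jt^j$. By Lemma 1 and Cauchy's estimate, $|c_j|\le Qt_0^{-j}$. The GTE is $Q_\infty(1)-Q_\infty(-1)=2\sum_{j\text{ odd}}c_j$. By (5), the estimator equals $2c_1$. The difference is at most

$$
\frac{2Qt_0^{-3}}{1-t_0^{-2}}\le 3Qt_0^{-3}.
$$

*Step 2: The LR design.* Put $A_{\gamma\theta}=K_{\gamma\theta}/\tau_\theta$, $f_\theta=\tau_\theta s_\theta$ and $\xi_\gamma=\lambda_\gamma/(1+\sum_\theta K_{\gamma\theta}s_\theta)$. Then (2) is equivalent to

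$$
\xi_\gamma\Big(1+\sum_\theta A_{\gamma\theta}f_\theta\Big)=\lambda_\gamma,\qquad f_\theta\Big(1+\sum_\gamma A_{\gamma\theta}\xi_\gamma\Big)=\tau_\theta\rho_\theta,
$$

and $Q=\sum_{\gamma,\theta}\xi_\gamma A_{\gamma\theta}f_\theta$. This system is symmetric in the two sides.

Form the transposed market. It has customer types $\Theta$ with rates $\tau_\theta\rho_\theta$, listing types $\Gamma$ with masses $\lambda_\gamma/\lambda$ and stay rate $\lambda$, and weights $K'_{\theta\gamma}=\lambda A_{\gamma\theta}$. LR in the original market has the same booking rate as CR in the transposed market, for every $a$. Transposition exchanges $\bar p$ and $\bar q$ and preserves $\delta$, so Step 1 applies. ∎

### Proof of Theorem 3

*Step 1: Part (a).* By Lemma 1, $Q_k-Q_\infty$ is bounded by $2Q$ on the disc $|t|<t_0$, and its Taylor coefficients of order below $k$ vanish. Only odd orders contribute to the difference of its values at $1$ and $-1$. The bias is therefore at most

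$$
\frac{4Qt_0^{-m}}{1-t_0^{-2}}\le6Qt_0^{-m}.
$$

On $\mathcal M_\delta$ we have $g\ge1/4$ and $Q\le\lambda$, which gives the minimax upper bound.

For part (b), positive constants $c$ depend only on $(k,\lambda,\tau)$.

*Step 2: Two markets.* Both markets have one listing type. Customer type 0 has rate $\lambda/2$, with $K^0=1$ and $K^1=e^\delta$. There are $n=m+2$ further types $\gamma=1,\dots,n$, unaffected by treatment, with $K_\gamma=\gamma/n$. In market A, each of these has rate $\lambda/(2n)$.

Run the given design in A. Let $s_j$ be the availability of label $j$, and let $s=\sum_js_j$. Since all weights are at most 3, every steady-state total availability in this proof lies in $[s_{\min},1]$, where $s_{\min}=\tau/(\tau+3\lambda)$.

Put

$$
p_\gamma=\frac{K_\gamma s}{1+K_\gamma s},\qquad\omega_\gamma=\prod_{\gamma'\ne\gamma}(p_\gamma-p_{\gamma'})^{-1},\qquad\gamma,\gamma'\in\{1,\dots,n\}.
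$$

The $p_\gamma$ are at least $c$ apart, so the $\omega_\gamma$ are bounded. In market B, type $\gamma\ge1$ has rate $\lambda/(2n)+\eta\omega_\gamma$. Here $\eta=\eta(k,\lambda,\tau)>0$ is small enough to keep these rates positive.

*Step 3: The data coincide.* The sum $\sum_\gamma\omega_\gamma P(p_\gamma)$ is a divided difference on $n$ points. It vanishes for every polynomial $P$ of degree at most $m$.

At availabilities $(s_j)$, a customer of type $\gamma\ge1$ books label $j$ with probability $p_\gamma s_j/s$, whatever her own label. The probability of any sequence of at most $k$ outcomes is therefore a polynomial in $p_\gamma$ of degree at most $k\le m$, with coefficients that do not depend on $\gamma$.

Degree 0 shows that B has total rate $\lambda$. Degree 1 shows that $(s_j)$ is also the steady state of B. Degree $k$ shows that the two markets have the same $k$-visit data.

*Step 4: The GTEs differ.* Let $D^w_A(r)$ be the booking rate in A at availability $r$ when all pairs are in condition $w$. Let $s^w_A$ solve $D_A^w(r)=\tau(1-r)$. Define $D^w_B$ and $s^w_B$ likewise. In both markets, the function $r\mapsto D^w(r)-\tau(1-r)$ has slope in $[\tau,\tau+3\lambda]$.

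Under any design, $D^0_A(s)\le\tau(1-s)\le D^1_A(s)$, so $s^1_A\le s\le s^0_A$. Also $D^1_A-D^0_A\ge c\delta$ on $[s_{\min},1]$, so $s^0_A-s^1_A\ge c\delta$.

Write $r=s(1+\zeta)$. Then $K_\gamma r/(1+K_\gamma r)=p_\gamma(1+\zeta)/(1+p_\gamma\zeta)$. The divided difference of $p\mapsto1/(1+p\zeta)$ on our $n$ points is $(-\zeta)^{n-1}/\prod_\gamma(1+p_\gamma\zeta)$. Since $m$ is odd, it follows that

$$
D^w_B(r)-D^w_A(r)=-\eta\,\frac{(1+\zeta)\zeta^m}{\prod_\gamma(1+p_\gamma\zeta)} .
$$

This is at least $c(s-s^1_A)^m$ at $r=s^1_A$, and at most $-c(s^0_A-s)^m$ at $r=s^0_A$. By the slope bound,

$$
s^1_A-s^1_B\ge c(s-s^1_A)^m,\qquad s^0_B-s^0_A\ge c(s^0_A-s)^m .
$$

The GTE of each market is $\tau(s^0-s^1)$. Adding the two inequalities gives $\mathrm{GTE}_B-\mathrm{GTE}_A\ge c(s^0_A-s^1_A)^m\ge c\delta^m$. Any estimator errs by at least half of this in one of the two markets. ∎

### Proof of Theorem 4

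Constants depend only on the compact parameter set. Let $X_t=(u,s,x,y,z)$ be the scaled counts, with arms included in the customer types. Let $F$ be the vector field in (1), and $X^*$ its stationary point. The process $X_t$ is Markov, because listings with equal type and availability are equally likely to be chosen.

*Step 1: The drift is $F$ up to $O(1/N)$.* A type $\gamma$ visitor books a given available listing $\ell$ of type $\theta$ with probability $N^{-1}\alpha_{\gamma\theta}v_{\gamma\theta}\mathbb E[1/Z]$. Here $Z$ is her logit denominator divided by $N$, conditional on $\ell$ being considered.

We have $Z\ge\epsilon_\gamma$, $\mathbb EZ=\epsilon_\gamma(1+\sum_{\theta'} K_{\gamma\theta'}s_{\theta'})+O(1/N)$ and $\operatorname{Var}Z=O(1/N)$. A second-order expansion of $1/Z$ shows that the booking probability is $N^{-1}(b_{\gamma\theta}(s)+O(1/N))$. Thus

$$
dX_t=(F(X_t)+R_t)\,dt+dM_t,\tag{8}
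$$

where $M$ is a martingale. Both $\|R_t\|$ and the rate of the predictable variation of $M$ are at most $C(1+\|u_t\|)/N$. Each $Nu_\gamma$ is an infinite-server queue started empty, so $\mathbb E\|u_t\|^2\le C$.

*Step 2: $\mathbb E\|X_t-X^*\|^2\le C/N$ for $t\ge T_0$.* We use the following observation. Suppose $dV=(A_tV+G_t)\,dt+dM'$, where $M'$ is a block of $M$ and $V_0$ is bounded. Suppose also that the matrices $A_t$ are bounded, and that on every path their transition matrices from time $r$ to time $t$ have norm at most $Ce^{-c(t-r)}$.

Put $J_t=\int_0^te^{-(t-r)}dM'_r$, so that $\|J_t\|_{L^2}\le CN^{-1/2}$. Then $V-J$ is absolutely continuous, with derivative $A_t(V-J)+(A_t+I)J+G$. Variation of constants gives

$$
\|V_t\|_{L^2}\le C\Big(e^{-ct}+N^{-1/2}+\int_0^te^{-c(t-r)}\|G_r\|_{L^2}\,dr\Big).\tag{9}
$$

We apply (9) to three blocks in turn.

1. For $u-u^*$, take $A_t=-\operatorname{diag}(\kappa_\gamma)$ and $G=0$.
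2. For $s-s^*$, let $A_t$ be the Jacobian of the $s$ equation at $u=u^*$, averaged along the segment from $s^*$ to $s_t$. Its off-diagonal entries are nonnegative. Its column sums are at most $-\min_\theta\tau_\theta$, because total demand increases in each $s_\theta$. So it generates an exponential contraction in $\ell_1$. The forcing term is at most $C\|u-u^*\|+\|R\|$.
3. For $(x,y,z)-(x^*,y^*,z^*)$, take $A_t=L$ from the proof of Theorem 1. The coordinates $s,y,z$ are bounded, and $0\le x\le u$. So the forcing term is at most $C(\|u-u^*\|+\|s-s^*\|)+\|R\|$.

Decreasing $c$ at each stage, we obtain $\|X_t-X^*\|_{L^2}\le C(e^{-ct}+N^{-1/2})$. The claim follows when $C_0$ is large enough.

*Step 3: Time averages.* Let $\varepsilon=(NT)^{-1/2}+N^{-1}$ and $\bar X=T^{-1}\int_{T_0}^{T_0+T}(X_t-X^*)\,dt$.

The Jacobian $DF(X^*)$ is block triangular, and its diagonal blocks are stable by Step 2. Its inverse is therefore bounded. The field $F$ is affine in $(u,x)$, with coefficients that are smooth in the bounded coordinates. Hence $F(X)=DF(X^*)(X-X^*)+O(\|X-X^*\|^2)$ on the whole state space.

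Integrating (8) over the window and using Step 2,

$$
\mathbb E\|\bar X\|\le C\Big(\frac1{T\sqrt N}+\frac1N+\frac1{\sqrt{NT}}\Big)\le C\varepsilon .\tag{10}
$$

Steps 1–3 apply equally to global treatment and global control. Letting $T\to\infty$ in (10) shows that their long-run booking rates, divided by $N$, are within $O(1/N)$ of the mean field values. This reduces the last sentence of the theorem to (a) and (b).

*Step 4: Decomposing the estimator.* Given $X_t$, a new customer in arm $w$ has score 1 with probability $h_w(X_t)+O(1/N)$, where

$$
h_w(X)=\sum_{\gamma,\theta}\frac{\lambda_\gamma}{\lambda}\,b_{(\gamma,w)\theta}(s)\,y_\theta .
$$

Put $\bar\chi_w=h_w(X^*)$. Then $\lambda(\bar\chi_1-\bar\chi_0)$ is the mean field value of the estimator.

Let $E_w$ be the time average, over the window, of the exact score probability minus $\bar\chi_w$. By Step 2, $E_w=\nabla h_w(X^*)\cdot\bar X$ up to an error of $O(1/N)$ in $L^1$. The function $h_w$ depends on $w$ only through $K^w$, and it does so smoothly. So $\|\nabla h_1(X^*)-\nabla h_0(X^*)\|\le C\delta$. By (10),

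$$
\mathbb E|E_w|\le C\varepsilon,\qquad\mathbb E|E_1-E_0|\le C(\delta\varepsilon+1/N).\tag{11}
$$

The count $n_w$ is Poisson with mean $\nu=NT(1-\phi)\lambda/2$. Let $Y_i$ be the scores in arm $w$, and let $S_w$ be $\sum_i(Y_i-\bar\chi_w)$ minus its compensator $\nu E_w$. When $n_w>0$,

$$
\bar Y_w-\bar\chi_w=\frac{S_w+\nu E_w}{n_w}.\tag{12}
$$

The variable $S_w$ is the terminal value of a martingale with jumps of size at most 1. Its predictable variation is

$$
\nu\big(\bar\chi_w(1-\bar\chi_w)+(1-2\bar\chi_w)E_w\big)\le\nu .
$$

*Step 5: Part (a).* We have $\mathbb P(n_w<\nu/2)\le4/\nu$. So (11) and (12) give $\mathbb E|\bar Y_w-\bar\chi_w|\le C\varepsilon$.

Theorem 2 gives $|\lambda(\bar\chi_1-\bar\chi_0)-\mathrm{GTE}|\le C\delta^3$ when $\delta\le g^2/32$. For larger $\delta$ the same bound holds after increasing $C$, because $g$ is bounded below and both terms are bounded.

*Step 6: Part (b).* The hypotheses imply $\delta\to0$. The numbers $\bar\chi_w$ are bounded away from 0 and 1, since $1-q_\theta\le\psi_\theta\le1$. The two martingales never jump together. So the predictable variation of

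$$
\frac{S_1-S_0}{\big(\nu\sum_w\bar\chi_w(1-\bar\chi_w)\big)^{1/2}}
$$

tends to 1 in probability, and its jumps tend to 0 uniformly. Under these two conditions, the martingale central limit theorem (Liptser and Shiryaev 1989, Chapter 5) gives convergence to $\mathcal N(0,1)$.

Next, $n_w/\nu=1+O_p(\nu^{-1/2})$. By (11), the remaining terms in (12) satisfy

$$
\sqrt\nu\Big(\frac{\nu E_1}{n_1}-\frac{\nu E_0}{n_0}\Big)=O_p\big(\delta+\sqrt{T/N}+\varepsilon\big)\to0 .
$$

The mean field bias, multiplied by $\sqrt\nu$, is $O(\delta^3\sqrt{NT})\to0$. Finally, $\nu\,\widehat{\mathrm{SE}}^2/\big(\lambda^2\sum_w\bar\chi_w(1-\bar\chi_w)\big)\to1$ in probability. Slutsky's theorem completes the proof. ∎
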